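\documentclass[11pt,a4paper]{article}
\usepackage[scale=0.7,centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sgn}{\mathop{\mathrm{sgn}}\nolimits}
\renewcommand{\epsilon}{\varepsilon}

\title{Two deviating agents can destroy fixation in a class of
stochastic games with infinitely many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
The fixation theorem of De Santis and Marinelli for symmetric stochastic
games on random graphs over $\Z^2$ requires every agent to follow their
learning strategy. We show that one exception can be allowed, but in general
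not two. Suppose that all agents but one follow the strategy, amended so that
a change of opinion with zero reward counts as a failure. Then, under the
original decay assumption on the links, only the exceptional agent and those
linked to it can fail to fixate. In the opposite direction, we take
independent links of large finite range, given by a smooth, radially
decreasing kernel with positive Fourier transform, and independent signs,
enmity being more likely than friendship. Almost surely there are pairs of
adjacent agents who, by occasionally playing at random, force a fraction at
least $1-\epsilon$ of the whole population to make infinitely many strictly
improving changes of opinion. Here $\epsilon\to0$ as the range grows. This
holds for every initial configuration and for all loss-eliminating strategies
of the other agents. In particular it applies to zero-temperature Glauber
dynamics on these graphs, heated at two suitable sites.
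\end{abstract}

\section{Introduction}
This paper asks how many agents may be exempted from the hypothesis of the
fixation theorem of E.~De Santis and C.~Marinelli \cite{DM}. The answer is
contained in theorems \ref{thm:one}, \ref{thm:disc} and \ref{thm:two}. We
first describe it informally, in the language of games and in that of spin
systems.

In the games of \cite{DM} each site of $\Z^2$ carries an agent with a binary
opinion. The agent is linked to finitely many friends and enemies, and is
rewarded for agreeing with the former and disagreeing with the latter.
Theorem 1 of \cite{DM} gives a strategy with which an agent eventually stops
losing, whatever the others do. Theorem 3 of \cite{DM} states that, for
symmetric interactions, all opinions are eventually constant if \emph{every}
agent uses this strategy. Since the first result needs no assumption on the
opponents, one may hope that the second survives finitely many deviating
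agents, at least far away from them. Indeed, they supply energy at a bounded
rate, and each improving change of opinion dissipates a fixed amount of it.

We prove that this is so for one deviating agent, with a convention on ties
explained in section \ref{sec:model}, and that it is false for two. The
counterexamples have independent, translation invariant links of large finite
range $R$, with probabilities given by a kernel as in Hypothesis K below, and
independent symmetric signs biased towards enmity. With probability close to
one, occasional random play in a disc of radius $\epsilon R$ keeps a fraction
at least $1-\epsilon$ of all the agents in the plane changing opinion forever.
With positive probability, two given adjacent agents achieve the same. No
better strategy can repair this, because all we assume of the other agents is
that each of them loses finitely many times.

In physical terms, the system is a diluted antiferromagnet with a Kac
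potential. Under zero-temperature Glauber dynamics each of its spins makes
finitely many energy-lowering flips. If two suitable spins are coupled to a
heat bath, at any positive temperature, then all but a small fraction of the
spins make infinitely many. The mechanism is that a small dipole of
magnetization exerts almost no field on itself, nor in the direction
orthogonal to its axis. It can therefore be charged, one spin at a time, by
the oscillations of another dipole on which it does not act back. It can then
drive a third dipole, and so on, with no loss of amplitude.

Let us compare this with earlier work. S.~Nanda, C.~M.~Newman and D.~L.~Stein
\cite{NNS} proved that energy-lowering flips are finite in number at each site
of a translation invariant system; see also E.~De Santis and C.~M.~Newman
\cite{DN}, and I.~Benjamini et al.\ \cite{BCOTT} for majority dynamics on
unimodular graphs. G.~Moran \cite{Mo}, Y.~Ginosar and R.~Holzman \cite{GH},
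and O.~Tamuz and R.~J.~Tessler \cite{TT} treated arbitrary initial
configurations on graphs of bounded degree and slow growth. Our proof of
theorem \ref{thm:one} adapts their weighted energy. The non-fixation found by
A.~Gandolfi, C.~M.~Newman and D.~L.~Stein \cite{GNS} in $\pm J$ spin glasses
is due to flips of zero energy, which play no role in our examples.

Large effects of few players are known in finite games. M.-F.~Balcan, A.~Blum
and Y.~Mansour \cite{BBM}, and M.-F.~Balcan, F.~Constantin and S.~Ehrlich
\cite{BCE}, show that Byzantine players or small perturbations of the costs
can lead best-response dynamics to states of high social cost; Y.~Bai and
A.~Sun \cite{BS} give sharp bounds for perturbed consensus games. The device
of section \ref{sec:two} shares with \cite{BCE,BS} the idea of layers of
increasing size. E.~Berger \cite{Be} constructs arbitrarily large graphs in
which a bounded set imposes its opinion under synchronous majority dynamics,
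which cannot happen on an infinite locally finite graph \cite{TT}. These
constructions use specially designed graphs and initial states. In our
examples the disturbance crosses an infinite random medium, it does so from
every initial state and under random clocks, and it never dies out. We know of
no earlier result of this kind.

Section \ref{sec:model} describes the model. Section \ref{sec:one} deals with
one deviating agent, section \ref{sec:disc} with a small disc of them, and
section \ref{sec:two} with two.

\section{Model and problem formulation}\label{sec:model}
We write $|u|$ for the Euclidean norm, $B(v,r)$ for the closed Euclidean disc,
and $d$ for the $\ell^1$ distance. A configuration is a map
$\sigma:\Z^2\to\{-1,+1\}$, and $\sigma(A)=\sum_{x\in A}\sigma(x)$ for finite
$A$. Densities are computed along the squares $[-n,n]^2$.

An \emph{environment} is a locally finite graph $(\Z^2,E)$ containing all
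nearest neighbor edges, with a sign $j(x,y)=j(y,x)$ on each link, equal to
$+1$ for friends and $-1$ for enemies. We identify it with the symmetric matrix
$J$ given by $J_{xy}=-j(x,y)$ on links and $J_{xy}=0$ elsewhere. Set
\[
J\sigma(x)=\sum_y J_{xy}\sigma(y),\qquad
\rho_x=\max\{d(x,y):\{x,y\}\in E\}.
\]
Agent $x$ is \emph{unhappy} in $\sigma$ if $\sigma(x)J\sigma(x)>0$. A change of
opinion, or flip, is \emph{improving} if the agent was unhappy just before it.

The agents have independent Poisson clocks of rate one, and each ring carries
an independent mark, uniform in $[0,1]$. A \emph{play} in a given environment
is a right-continuous process $(\sigma_t)_{t\ge0}$ such that $\sigma_t(x)$
changes only when the clock of $x$ rings. We require the process and the
marked clocks to be adapted to a filtration $(\mathcal F_t)$, and the marked
rings after time $t$ to be independent of $\mathcal F_t$. The initial
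configuration is arbitrary. At a ring at time $t$, after choosing
$\sigma_t(x)$, agent $x$ receives the reward
\[
h_t(x)=-\sgn\big(\sigma_t(x)J\sigma_t(x)\big),
\]
and it \emph{loses} if $h_t(x)<0$. The agent \emph{eliminates losses} if almost
surely it loses finitely many times. It \emph{fixates} if it makes finitely
many flips, and is \emph{restless} if it makes infinitely many improving flips.

Let us recall the strategy of \cite{DM}. The agent keeps a radius $r$,
initially $1$, and a table assigning actions to patterns. A pattern is the
configuration seen just before a ring in the $d$-ball of radius $r$ around the
agent, its own opinion included.
\begin{itemize}
\item At its first ring the agent tosses a coin. At a later ring with a
pattern not in the table, it keeps its opinion. In both cases it stores the
pattern, with the action played if this did not fail, and with the opposite
action otherwise.
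\item If the pattern is in the table, it plays the stored action. If this
fails, it increases $r$ by one and starts a new table, containing only the
enlarged pattern with the opposite action.
\end{itemize}
In \cite{DM} an action fails when it loses. We speak of the \emph{strict
strategy} when a flip with zero reward also counts as a failure. In either
version, once $r\ge\rho_x$ the pattern determines which actions fail, and at
most one does, so that stored actions no longer fail. Hence $r\le\rho_x$ at all
times, and the agent eliminates losses whatever the others do. Under the strict
strategy a flip which is not improving occurs only at the first ring or when
$r$ is increased, so that
\begin{equation}\label{eq:mistakes}
\text{agent $x$ makes at most $\rho_x$ flips which are not improving.}
\end{equation}

\begin{rmk}
The energy argument in \cite[section 5]{DM} uses that an agent which has
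finished learning flips only when the energy decreases. In the original version
an old entry of the table may keep prescribing a flip with zero reward, and the
strict version excludes this. We use it only in theorem \ref{thm:one}. Theorems
\ref{thm:disc} and \ref{thm:two} cover both versions.
\end{rmk}

We need only a mild form of deviation. Let $\alpha:[0,\infty)\to(0,1]$ be
nonincreasing, with
\begin{equation}\label{eq:alpha}
\sum_{n\ge1}\alpha(n)^k=\infty\qquad\text{for every }k\ge1 .
\end{equation}
An agent \emph{trembles} if, at a ring at time $t$ with mark $\xi$, it plays
$+1$ when $\xi<\alpha(t)/2$ and $-1$ when $\xi>1-\alpha(t)/2$. At its other
rings it may do anything. The choice $\alpha(t)=1/\log(e+t)$ is allowed, so the
frequency of random moves may tend to zero.

Let $D\subset\Z^2$ be finite. A \emph{$D$-play} is a play in which the agents
of $D$ tremble, for some $\alpha$ as above, and all other agents eliminate
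losses. We say that $D$ is \emph{$\epsilon$-disruptive} in an environment if in
every $D$-play the set of restless agents almost surely has lower density at
least $1-\epsilon$. The problem is whether such sets exist for small
$\epsilon$, and how small they can be.

\section{Fixation with one deviating agent}\label{sec:one}
In this section the environment is random and satisfies the standing
assumption of \cite{DM},
\begin{equation}\label{eq:standing}
\P(\{x,y\}\in E)\le C\,d(x,y)^{-9}.
\end{equation}

\begin{thm}\label{thm:one}
Under \eqref{eq:standing}, almost every environment has the following property.
Let $D$ consist of one agent or, more generally, be a finite set such that no
agent outside $D$ is linked to two members of $D$. In every play in which the
agents outside $D$ follow the strict strategy, almost surely every agent which
is neither in $D$ nor linked to $D$ fixates.
\end{thm}

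\begin{proof}
By \eqref{eq:standing}, $\P(\rho_x>|x|^{3/10})=O(|x|^{-21/10})$, which is
summable over $\Z^2\setminus\{0\}$. So for almost every environment there is
$C_0$ with $\rho_x\le C_0\max(|x|,1)^{3/10}$ for all $x$. Fix such an
environment and a set $D$. For $L\ge1$ put
\[
r_x=\max(|x|,L),\qquad \omega_{xy}=(r_xr_y)^{-2}.
\]
If $L$ is large, every link satisfies $|r_x-r_y|\le\rho_x\le r_x/2$, and hence
$|r_x^4\omega_{xy}-1|\le6\rho_x/r_x$. Since $x$ has at most $4\rho_x^2$ links,
for large $L$ we get
\begin{equation}\label{eq:weights}
\sum_{y:\{x,y\}\in E}|r_x^4\omega_{xy}-1|\le24\,C_0^3L^{-1/10}\le\frac12
\qquad\text{for all }x.
\end{equation}
We also take $L$ so large that $r_x=L$ for all $x$ within graph distance two of
$D$. Since $\sum_x\rho_x^3r_x^{-4}<\infty$, the function
\[
H(\sigma)=\sum_{\{x,y\}\in E,\ x,y\notin D}\omega_{xy}J_{xy}\sigma(x)\sigma(y)
\]
is bounded. Flips in $D$ do not affect it. A flip at $x\notin D$ from the
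configuration $\sigma$ changes it by
\[
\Delta=-2\sigma(x)\sum_{y\notin D}\omega_{xy}J_{xy}\sigma(y),
\qquad |\Delta|\le9\rho_x^2r_x^{-4}.
\]
Suppose that the flip is improving, so that $\sigma(x)J\sigma(x)\ge1$. If $x$
is not linked to $D$, then $\Delta\le-r_x^{-4}$ by \eqref{eq:weights}. If $x$
is linked to $D$, all the weights in the sum are equal and exactly one term of
$J\sigma(x)$ is missing, so $\Delta\le0$.

The sum of $|\Delta|$ over all flips up to time $t$ has finite expectation.
Therefore $H(\sigma_t)-H(\sigma_0)$ is almost surely the sum of these
increments. Let $I_x$ be the total number of improving flips of $x$. Using
\eqref{eq:mistakes} and letting $t\to\infty$, we obtain
\[
r_x^{-4}I_x\le2\sup|H|+9\sum_y\rho_y^3r_y^{-4}<\infty
\]
for each $x$ neither in $D$ nor linked to $D$. By \eqref{eq:mistakes} again,
$x$ fixates.
\end{proof}

\section{Dipoles and failure of fixation}\label{sec:disc}
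From now on we consider the following random environments, indexed by $R\ge1$.

\smallskip\par\noindent
\textbf{Hypothesis K.}
\textit{The function $\phi(u)=f(|u|)$ is of class $C^2$ on $\R^2$, with
$f(0)\le1$, $f'<0$ on $(0,1)$ and $f=0$ on $[1,\infty)$. Its Fourier transform
is everywhere positive. Nearest neighbors are always linked, and the other
pairs $\{x,y\}$ are linked independently with probability $\phi((x-y)/R)$. Each
link is independently a link between enemies with probability $q\in(1/2,1]$,
and between friends otherwise.}
\smallskip

These environments are symmetric and translation invariant, have independent
links, and satisfy \eqref{eq:standing} because their range is finite. (The
link probability is a function of the Euclidean distance rather than of $d$.)
An example is $f(r)=(1-r)_+^4(1+4r)$. H.~Wendland \cite{We} proved that this
function is $C^2$ and positive definite on $\R^3$. Its planar Fourier transform
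is then positive, being a positive multiple of the integral along a line of a
nonzero, nonnegative, radial analytic function.

\begin{thm}\label{thm:disc}
Assume Hypothesis K and let $0<\epsilon<1$. For all sufficiently large $R$,
with probability at least $1-\epsilon$ the set $\{x\in\Z^2:|x|\le\epsilon R\}$
is $\epsilon$-disruptive.
\end{thm}

The proof needs some preparation. We first reduce it to a deterministic
question. Given an environment and a set $D$, call a flip \emph{legal} if it is
improving or is made by an agent of $D$.

\begin{lemma}\label{lem:legal}
Let $T$ and $W$ be finite sets, with $T\cap D=\emptyset$. Suppose that, from
every configuration, each of at least $b$ agents of $T$ can be made unhappy by
a sequence of legal flips in $W$. (The agents may depend on the configuration,
and the sequence on the agent.) Then in every $D$-play $T$ almost surely
contains at least $b$ restless agents.
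\end{lemma}

\begin{proof}
We may assume $T\subset W$. Let $\overline W$ consist of $W$ and all agents
linked to it. Legality of flips in $W$ depends only on the restriction $\zeta$
of the configuration to $\overline W$. For each $\zeta$ and each of the
corresponding agents $x$, fix a legal sequence in $W$ which starts from $\zeta$
and ends with an improving flip of $x$. Let $k$ bound the lengths of these
finitely many sequences.

Let $A_n(\zeta,x)$ be the event that the rings in $\overline W$ during
$(n,n+1]$ are exactly those of the sequence, in the right order, and that the
marks force the prescribed flips in $D$. It belongs to $\mathcal F_{n+1}$, is
independent of $\mathcal F_n$, and has probability at least $c\,\alpha(n+1)^k$
with $c>0$ independent of $n$. By \eqref{eq:alpha}, for every outcome there is
$\zeta$ such that
\[
\sum_n\alpha(n+1)^k\,\one\{\sigma_n=\zeta\text{ on }\overline W\}=\infty .
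\]
By L\'evy's conditional Borel--Cantelli lemma, almost surely, for each such
$\zeta$ and each corresponding $x$, the event
$\{\sigma_n=\zeta\text{ on }\overline W\}\cap A_n(\zeta,x)$ occurs for
infinitely many $n$. After the last loss in $W\setminus D$, an unhappy agent of
$W\setminus D$ whose clock rings must flip, since otherwise it would lose. So
the sequence is carried out infinitely often, and $x$ is restless.
\end{proof}

Next we compare $J$ with its mean. Put $\psi=(2q-1)\phi$, so that
$\E J_{xy}=\psi((x-y)/R)$ when $|x-y|>1$. For $A\subset\R^2$ and
$\sigma:\Z^2\to[-1,1]$ define
\[
[A]=\{x\in\Z^2:x/R\in A\},\qquad
U_\sigma(u)=R^{-2}\sum_y\psi(u-y/R)\,\sigma(y).
\]
In the rest of this section all links of $J$ have length at most $R$. For
$L\ge4$ and $\delta>0$, call a point $v\in\R^2$ \emph{$(L,\delta)$-good} if
\begin{equation}\label{eq:good}
\Big|\sum_{x,y\in[B(v,L)]}\big(J_{xy}-\psi((x-y)/R)\big)s(x)t(y)\Big|
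\le\delta R^4\qquad\text{for all }s,t:\Z^2\to[-1,1].
\end{equation}

\begin{lemma}\label{lem:good}
For fixed $L$ and $\delta$, the probability that $v$ is good tends to one as
$R\to\infty$, uniformly in $v$. If $v$ is good, $\kappa>0$ and
$\sigma:\Z^2\to[-1,1]$, then
\[
|R^{-2}J\sigma(x)-U_\sigma(x/R)|\le\kappa
\]
for all but at most $\delta R^2/\kappa$ sites $x\in[B(v,1)]$.
\end{lemma}

\begin{proof}
The set $[B(v,L)]$ has $n=O(R^2)$ sites. By bilinearity it suffices to check
\eqref{eq:good} for the $4^n$ pairs $s,t$ with values $\pm1$. The terms with
$|x-y|\le1$ contribute at most $10n$. The others, grouped by unordered pairs,
are at most $n^2$ independent centered variables bounded by $4$. By Hoeffding's
inequality their sum exceeds $\delta R^4/2$ in absolute value with probability
at most $2e^{-cR^4}$, where $c=c(L,\delta)>0$. A union bound gives the first
claim. For the second, take $t=\sigma$, and let $s$ be the sign of
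$R^{-2}J\sigma(x)-U_\sigma(x/R)$ on $[B(v,1)]$ and zero elsewhere. Then
\eqref{eq:good} says that the absolute values of these differences have sum at
most $\delta R^2$.
\end{proof}

The following lemma shows that, near a good point, every local equilibrium is
macroscopically neutral. It is what allows us to start from an arbitrary
configuration. The proof combines the IMS localization formula (see
\cite{CFKS}) with the usual logarithmic cutoff in dimension two.

\begin{lemma}\label{lem:neutral}
For every $\kappa>0$ there are $L\ge4$, $\delta_0>0$ and $R_0$ with the
following property. Let $R\ge R_0$, let $v$ be $(L,\delta_0)$-good, and let
$\sigma:\Z^2\to[-1,1]$ satisfy $\sigma(x)J\sigma(x)\le1$ on $[B(v,L)]$. Then
$|U_\sigma|\le\kappa$ on $B(v,1)$, and $|\sigma([B])|\le\kappa R^2$ for every
disc $B\subset B(v,1)$.
\end{lemma}

\begin{proof}
Let $\chi(u)$ be $1$ for $|u-v|\le\sqrt L$, be $0$ for $|u-v|\ge L$, and be
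$2\log(L/|u-v|)/\log L$ in between. Write $\chi_x=\chi(x/R)$. If $|x-y|\le R$,
then
\[
|\chi_x-\chi_y|\le\frac{4}{(1+|x/R-v|)\log L},
\]
and the left-hand side vanishes when $|x/R-v|>L+1$. Hence, with $C$ denoting
absolute constants,
\[
\sum_{|x-y|\le R}(\chi_x-\chi_y)^2\le\frac{CR^4}{\log L}.
\]
By the symmetry of $J$,
\begin{align*}
\sum_{x,y}J_{xy}\chi_x\chi_y\sigma(x)\sigma(y)
&=\sum_x\chi_x^2\,\sigma(x)J\sigma(x)
-\frac12\sum_{x,y}J_{xy}(\chi_x-\chi_y)^2\sigma(x)\sigma(y)\\
&\le CL^2R^2+CR^4/\log L .
\end{align*}
Let $\mu$ be the signed measure with mass $R^{-2}\chi_x\sigma(x)$ at each point
$x/R-v$. By \eqref{eq:good},
\[
Q(\mu):=\iint\psi(u-u')\,\mu(du)\,\mu(du')
\le\delta_0+\frac{CL^2}{R^2}+\frac{C}{\log L}.
\]
The kernel $\psi$ is positive definite, so the Cauchy--Schwarz inequality gives
$|\psi*\mu(u)|^2\le\psi(0)Q(\mu)$ for every $u$.

Suppose that the lemma fails for some $\kappa$. Then there are counterexamples
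with $L=n$, $\delta_0=1/n$ and $R=R_n\ge n^2$, and the corresponding measures
satisfy $\psi*\mu_n\to0$ uniformly. On $B(0,1)$ we have
$\psi*\mu=U_\sigma(v+\cdot)$, so for large $n$ it is the second conclusion that
fails. Thus $|\mu_n(B_n)|>\kappa$ for some discs $B_n\subset B(0,1)$.

The measures $|\mu_n|$ are dominated by normalized counting measures of grids
of mesh $1/R_n$, which converge vaguely to Lebesgue measure. Along a
subsequence, therefore, $\mu_n$ converges vaguely to $m(u)\,du$ with $|m|\le1$,
and $B_n$ converges to a disc or a point $B$. Since $\partial B$ has zero area,
the same domination gives $\mu_n(B_n)\to\int_Bm$. But $\psi*m=0$, and by
Wiener's theorem the translates of an integrable function whose Fourier
transform has no zeros span a dense subspace of $L^1$. So $m=0$, a
contradiction.
\end{proof}

We shall place dipoles on a honeycomb lattice $\HH\subset\R^2$ with edges of
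length $3/4$ and a vertex at $0$. Distinct non-adjacent vertices of $\HH$ are
at distance at least $3\sqrt3/4>1$. The Voronoi cell $T_v$ of a vertex $v$ is a
triangle contained in $B(v,3/4)$; we assign boundary points so that the cells
partition the plane. Fix a unit vector $e_0$ parallel to an edge at $0$. For a
small $\eta>0$ put
\[
N=\lfloor\eta^4R^2\rfloor,\qquad
P_0^\pm=[B(\pm\eta e_0,\eta^2)],\qquad P_0=P_0^+\cup P_0^- .
\]
The first dipole will occupy $P_0$. It is operated directly by the deviating
agents in this section, and through an intermediate device in the next one. The
following definition covers both cases.

A \emph{source} for $J$ consists of an environment $J'$ and of sets
$D\subset[B(0,1)]$ and $M\subset Z\subset[B(0,\eta/2)]$, of one of the two
types below. Here $\sigma^\circ$ denotes $\sigma$ with its values on $Z$
replaced by zero, and legality refers to $J'$ and $D$.
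\begin{itemize}
\item[(a)] $J'=J$, $Z=M=\emptyset$ and $P_0\subset D$.
\item[(b)] $|M|$ is even and at least $N$. From every configuration, the agents
of $M$ can be given any prescribed opinions by legal flips in $Z$. For all
$\sigma$ and all $x\notin Z$,
\begin{equation}\label{eq:source}
\big|J'\sigma(x)-J\sigma^\circ(x)-\one_{P_0}(x)\,\sigma(M)\big|\le1 .
\end{equation}
\end{itemize}
Note that \eqref{eq:source} holds trivially for type (a).

\begin{lemma}\label{lem:chain}
Let $\beta>0$. For every sufficiently small $\eta$ there are $L$ and $\delta$
such that the following holds for all large $R$. Let $v\in\HH$, $|v|>2$, be
joined to $0$ by a path in $\HH$ all of whose vertices are $(L,\delta)$-good
for $J$. Then, for every source for $J$ and every $D$-play in $J'$, almost
surely a fraction at least $1-\beta$ of the agents of $[T_v]$ are restless.
\end{lemma}

\begin{proof}
Given $\eta$, take $L$ and $\delta_0$ from Lemma \ref{lem:neutral} with
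$\kappa=\eta^6$, and let $\delta=\min(\delta_0,\eta^{11})$. We take $R$ large
in terms of $\eta$; in particular $R^{-2}\le\eta^6$. The constants in
$O(\cdot)$ below depend only on $\psi$.

Let $0=v_0,v_1,\dots,v_n=v$ be a shortest path of good vertices, so that only
consecutive vertices of the path are adjacent. For $k\ge1$ let $e_k$ be a unit
vector orthogonal to $v_k-v_{k-1}$. For $0\le k\le n$ define the \emph{poles}
$P_k^\pm$ and the function $g_k$ by
\[
P_k^\pm=[B(v_k\pm\eta e_k,\eta^2)],\qquad
g_k(u)=-e_k\cdot\nabla\psi(u-v_k),
\]
and let $P_k=P_k^+\cup P_k^-$. The poles are disjoint from one another and from
$Z$. The vector $\nabla\psi(u)$ is parallel to $u$, and vanishes for $u=0$ and
for $|u|\ge1$. Since edges of $\HH$ meet at angles $2\pi/3$, it follows that
\begin{equation}\label{eq:oneway}
g_k(v_i)=0\quad(i\ne k+1),\qquad
|g_k(v_{k+1})|\ge\tfrac12(2q-1)|f'(3/4)|>0\quad(k<n).
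\end{equation}
We verify the hypothesis of Lemma \ref{lem:legal} with $T=[T_v]$ and
$W=Z\cup\bigcup_k[B(v_k,L)]$. Start from any configuration.

\smallskip\noindent\emph{Step 1: relaxation.}
For a source of type (b), first make $\sigma(M)=0$. Then flip unhappy agents of
$W\setminus Z$ as long as there are any. This terminates, because each flip
lowers the sum of $J'_{xy}\sigma(x)\sigma(y)$ over the links meeting $W$. Call
the result $\tau$. By \eqref{eq:source}, $\tau^\circ(x)J\tau^\circ(x)\le1$ on
$W$, so Lemma \ref{lem:neutral} applies to $\tau^\circ$ at each $v_k$. Hence
\begin{equation}\label{eq:base}
|U_{\tau^\circ}|\le\eta^6\qquad\text{on }\textstyle\bigcup_kB(v_k,1).
\end{equation}
Moreover each pole has $(\pi+o(1))\eta^4R^2$ sites as $R\to\infty$, and the sum
of $\tau$ over it is at most $\eta^6R^2$ in absolute value. So in $\tau$ each
pole contains at least $3N/2$ agents of each opinion.

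\smallskip\noindent\emph{Step 2: the field of the dipoles.}
Define the integers $a_k^\pm=\frac12(\sigma(P_k^\pm)-\tau(P_k^\pm))$ and the
moments $p_k=a_k^+/N$. Call $\sigma$ \emph{admissible} if it agrees with $\tau$
outside $Z$ and the poles, and for every $k$
\begin{equation}\label{eq:range}
|a_k^+|\le N,\qquad|a_k^-|\le N,\qquad|a_k^++a_k^-|\le1 .
\end{equation}
In an admissible configuration each pole contains at least $N/2$ agents of each
opinion. For $y\in P_k^\pm$, Taylor's formula gives, uniformly in $u$,
\[
\psi(u-y/R)=\psi(u-v_k)\pm\eta\,g_k(u)+O(\eta^2).
\]
Since $|P_k|=O(\eta^4R^2)$, the contribution of $P_k$ to
$U_{\sigma^\circ}(u)-U_{\tau^\circ}(u)$ is
\[
2R^{-2}\big((a_k^++a_k^-)\psi(u-v_k)+\eta(a_k^+-a_k^-)g_k(u)\big)+O(\eta^6)
=4\eta^5p_kg_k(u)+O(\eta^6).
\]
Both this contribution and $g_k(u)$ vanish unless $|u-v_k|\le2$, which holds
for a bounded number of indices $k$. We now use \eqref{eq:base},
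\eqref{eq:source}, and Lemma \ref{lem:good} with $\kappa=\eta^6$. They show
that, for each admissible $\sigma$ and each $i$,
\begin{equation}\label{eq:field}
R^{-2}J'\sigma(x)=4\eta^5\sum_kp_k\,g_k(x/R)
+\one_{P_0}(x)R^{-2}\sigma(M)+O(\eta^6)
\end{equation}
for all $x\in[B(v_i,1)]\setminus Z$ apart from at most $\eta^5R^2$
\emph{exceptional} sites, which depend on $\sigma$. For $x\in P_i$ we have
$g_k(x/R)=g_k(v_i)+O(\eta)$. By \eqref{eq:oneway}, a non-exceptional $x\in P_i$
therefore satisfies
\begin{equation}\label{eq:polefield}
R^{-2}J'\sigma(x)=
\begin{cases}
4\eta^5p_{i-1}\,g_{i-1}(v_i)+O(\eta^6),& i\ge1,\\
R^{-2}\sigma(M)+O(\eta^6),& i=0.
\end{cases}
\end{equation}

\smallskip\noindent\emph{Step 3: charging the dipoles.}
We claim that, from any admissible configuration, the pair $(a_i^+,a_i^-)$ can
be given any value allowed by \eqref{eq:range}, by legal flips in
$Z\cup P_0\cup\dots\cup P_i$ which preserve admissibility. The allowed values
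form a connected subset of $\Z^2$. So it suffices, given $s=\pm1$ and one of
the poles $P_i^\pm$, to flip one agent of opinion $s$ in that pole, when this
preserves \eqref{eq:range}, with no other flip in $P_i$. We argue by induction
on $i$.

Let $i=0$. For type (a) every flip in $P_0$ is legal. For type (b), give all
agents of $M$ the opinion $s$, so that $sR^{-2}\sigma(M)\ge\eta^4/2$. If
instead $i\ge1$, use the induction hypothesis to make
$p_{i-1}=s\,\sgn g_{i-1}(v_i)$. In the last two cases \eqref{eq:oneway} and
\eqref{eq:polefield} show that, for small $\eta$, every non-exceptional agent
of $P_i$ with opinion $s$ is unhappy. The given pole contains such an agent,
because $N/2>\eta^5R^2$. Flipping it proves the claim.

\smallskip\noindent\emph{Step 4: the last cell.}
Apply the claim for $i=n,n-1,\dots,0$, in this order. For either sign we reach
an admissible configuration $\sigma^\pm$ with $p_n=\pm1$ and $p_k=0$ for $k<n$.
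The set $[T_v]$ is disjoint from $D\cup Z$. Let $x\in[T_v]$ lie in no pole and
be exceptional for neither $\sigma^+$ nor $\sigma^-$. This excludes
$O(\eta^4R^2)$ sites. By \eqref{eq:field},
\[
R^{-2}J'\sigma^\pm(x)=\pm4\eta^5g_n(x/R)+O(\eta^6),\qquad
\sigma^+(x)=\sigma^-(x)=\tau(x).
\]
So $x$ is unhappy in one of $\sigma^+$ and $\sigma^-$, unless $x/R$ lies in the
compact set $\{u\in\overline{T_v}:|g_n(u)|\le C_1\eta\}$, where $C_1$ depends
only on $\psi$. Up to translation there are six such sets. Their areas tend to
zero with $\eta$, because $f'<0$ on $(0,1)$ implies that $g_n$ vanishes in
$\overline{T_v}$ only on a line. Hence, for $\eta$ small and then $R$ large,
the excluded sites form a fraction at most $\beta$ of $[T_v]$, uniformly in the
path. Lemma \ref{lem:legal} completes the proof.
\end{proof}

\begin{prop}\label{prop:source}
Assume Hypothesis K and let $0<\epsilon<1$. For every sufficiently small $\eta$
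and all large $R$ there is an event $\Omega_R$, of probability at least
$1-\epsilon$, such that for every $J\in\Omega_R$ and every source for $J$ the
set $D$ is $\epsilon$-disruptive in $J'$.
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:chain} with $\beta=\epsilon/3$. Let $\Omega_R$ be the
event that the vertices joined to $0$ by a path of good vertices have lower
density at least $1-\beta$ in $\HH$. For large $R$ the cardinalities of any two
sets $[T_v]$ differ by a factor at most $2$. So, for $J\in\Omega_R$ and any
$D$-play in $J'$, the agents which are not restless almost surely have upper
density at most $2\beta+\beta=\epsilon$.

It remains to estimate $\P(\Omega_R)$. Choose $p<1$ so that, in Bernoulli site
percolation on $\HH$ with parameter $p$, the origin lies in an infinite cluster
with probability $\theta\ge1-\beta$. The infinite cluster is unique, and it has
density $\theta$ by the ergodic theorem (see \cite{Gr}). We use the theorem of
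T.~Liggett, R.~Schonmann and A.~Stacey \cite{LSS}: on a graph of bounded
degree, a random set of vertices with a fixed finite range of dependence
stochastically dominates Bernoulli percolation with parameter $p$, provided it
contains each vertex with probability close enough to one. Whether $v$ is good
depends only on the pairs in $[B(v,L)]$, so the range of dependence in $\HH$ is
bounded uniformly in $R$. By Lemma \ref{lem:good} the theorem applies for large
$R$, and gives $\P(\Omega_R)\ge\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Apply Proposition \ref{prop:source} with $\eta\le\epsilon/2$. The set
$D=[B(0,\epsilon)]$ contains $P_0$, and so defines a source of type (a).
\end{proof}

\section{Two deviating agents}\label{sec:two}
We now reduce the number of deviating agents to two, which is optimal by
theorem \ref{thm:one}. In this section $D=\{(0,0),(1,0)\}$.

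\begin{thm}\label{thm:two}
Assume Hypothesis K and let $0<\epsilon<1$. For all sufficiently large $R$, the
pair $D$ is $\epsilon$-disruptive with positive probability. Moreover, almost
surely the sites $x$ for which $x+D$ is $\epsilon$-disruptive have positive
lower density.
\end{thm}

We need a device with which two agents control $w$ others. It must work from
every configuration, and it must use only $O(w)$ sites in order to fit between
the poles $P_0^\pm$.

\begin{lemma}\label{lem:device}
There is an absolute constant $C_2$ such that, for every $w=16\cdot2^m$ with
$m\ge0$ an integer, there are a square $Z\supset D$ centered at the origin, of
side at most $C_2\sqrt w$, a set $M\subset Z$ with $|M|=w$, and a graph $\Gamma$
on $Z$ containing all nearest neighbor pairs of $Z$, with the following
property. Consider an environment in which
\begin{itemize}
\item the links inside $Z$ are those of $\Gamma$, and all links meeting $Z$
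join enemies;
\item apart from nearest neighbor links, only the agents of $M$ are linked to
$Z^c$, each by at most $2w$ links.
\end{itemize}
Then from every configuration the agents of $M$ can be given any prescribed
opinions by legal flips in $Z$.
\end{lemma}

\begin{proof}
\emph{Construction.} Put $w_i=16\cdot2^i$. We use the following pairwise
disjoint subsets of $Z\setminus D$: a square $F$ whose side $\ell$ is a large
absolute constant; sets $M_0,\dots,M_m=M$ with $|M_i|=w_i$; and sets
$K_0,\dots,K_{m-1}$ with $|K_i|=48w_i$. They have at most $\ell^2+98w$ sites in
all, so they fit in a square of side $O(\sqrt w)$.

Choose $768=16\cdot48$ sites of $F$, called \emph{relays}, at distance at least
$5$ from one another and from the boundary of $F$. Color the other sites of $F$
black and white as on a chessboard. Reverse the colors of the two vertical
neighbors of each relay and, if necessary, of one corner of $F$, so that the
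number of black sites is odd. Each relay now has two black and two white
nearest neighbors. Call a white site \emph{regular} if its four nearest
neighbors are black. Only $O(\ell)$ white sites are not regular. We fix $\ell$
so large that the regular white sites outnumber the other white sites by at
least $5$, and that there are at least $5$ black sites.

The graph $\Gamma$ consists of the nearest neighbor pairs and of the following
links.
\begin{itemize}
\item Every black site is linked to every white site.
\item Each relay is linked to both agents of $D$ and to one agent of $M_0$, in
such a way that each agent of $M_0$ receives $48$ relays, called its
\emph{inputs}.
\item Each agent of $K_i$ is linked to all other agents of $K_i$ and to all of
$M_i$.
\item One half $K_i'$ of $K_i$ is split into four groups of size $6w_i$, and
$M_{i+1}$ into four groups of size $w_i/2$. Each agent of $M_{i+1}$ is linked
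to all agents of the corresponding group of $K_i'$, called its \emph{inputs}.
\end{itemize}
Thus every agent of $M_i$ has $3w_i$ inputs. For $z\in K_i$ we have
\begin{equation}\label{eq:clique}
\big|J\sigma(z)-\sigma(K_i)-\sigma(M_i)\big|\le\frac{w_i}2+5<w_i,
\end{equation}
where the bound accounts for the links to $M_{i+1}$, for the nearest neighbors,
and for $z$ itself.

\smallskip\noindent\emph{Relaxation.}
Call a configuration \emph{calm} if all black sites have one opinion, all white
sites have the other, and $|\sigma(K_i)|\le2w_i$ for all $i$. Finitely many
improving flips in $Z$ lead to a configuration with no unhappy agent in $Z$. We
check that it is calm. The sum of the black opinions is odd; let $s$ be its
sign. A regular white site is linked exactly to the black sites, so it has
opinion $-s$. The sum of the white opinions then has sign $-s$ and absolute
value at least $5$. A black site has at most four links to sites which are not
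white, so it has opinion $s$. In the same way every white site now has opinion
$-s$. Finally, if $|\sigma(K_i)|>2w_i$, the agents holding the majority opinion
in $K_i$ would be unhappy by \eqref{eq:clique}.

\smallskip\noindent\emph{Control.}
Order the sets as follows: $D$, the relays, $M_0$, $K_0$, $M_1$, $K_1$, and so
on. We prove the following two statements by induction. In both, we start from
any calm configuration and use legal flips which preserve calmness.
\begin{itemize}
\item[$(A_i)$] All inputs of $M_i$ can be given a prescribed common opinion, by
flips in the sets preceding $M_i$.
\item[$(B_i)$] The agents of $M_i$ can be given any prescribed opinions, by
flips in $M_i$ and the sets preceding it.
\end{itemize}

In a calm configuration the opinions of the four nearest neighbors of a relay
cancel. If both agents of $D$ take the opinion $s$, every relay $x$ then has
$sJ\sigma(x)\ge2-1>0$. So all relays can be brought to $-s$, which proves
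$(A_0)$.

Assume $(A_i)$, and let $x\in M_i$ have opinion $s$. Give all inputs of $M_i$
the opinion $s$. The other links of $x$ contribute at most $2w_i+4$ in absolute
value to $J\sigma(x)$, by calmness if $i<m$ and by hypothesis if $i=m$. Since
$3w_i>2w_i+4$, the agent $x$ is unhappy and can be flipped. Repeating this
proves $(B_i)$.

Assume $(B_i)$ with $i<m$. Let $z\in K_i$ have opinion $s$, and suppose that
$s\,\sigma(K_i)\ge0$. Once all of $M_i$ has been given the opinion $s$, the
agent $z$ is unhappy by \eqref{eq:clique}. Since $\sigma(K_i)$ is even, flipping
$z$ either lowers $|\sigma(K_i)|$ or raises it from $0$ to $2$, so calmness is
preserved. By such flips we first reach $\sigma(K_i)=0$. From there we can flip
any agent of $K_i$ with opinion $+1$, and then any agent with opinion $-1$,
returning to sum zero. These exchanges lead to every pattern on $K_i$ with sum
zero, in particular to the two which are constant on $K_i'$. This proves
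$(A_{i+1})$.

The statement $(B_m)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Take $\eta$ small and $R$ large as in Proposition \ref{prop:source}. Let $w$ be
the power of two with $4N\le w<8N$, and let $Z$, $M$, $\Gamma$ be given by Lemma
\ref{lem:device}. The side of $Z$ is at most $3C_2\eta^2R$, so
$Z\subset[B(0,\eta/2)]$ if $\eta$ is small. Also
$|P_0|=(2\pi+o(1))N\le2w$ for large $R$.

Given $J$, let $J'$ agree with $J$ on the pairs disjoint from $Z$. On the pairs
meeting $Z$, let $J'_{xy}=1$ for the links of $\Gamma$, for nearest neighbors,
and for all pairs with one site in $M$ and one in $P_0$; let $J'_{xy}=0$
otherwise. A site outside the square $Z$ has at most one nearest neighbor in
$Z$, so \eqref{eq:source} holds. By Lemma \ref{lem:device} we have a source of
type (b). Hence $D$ is $\epsilon$-disruptive in $J'$ whenever $J\in\Omega_R$.

Consider now two events for the random environment. The first is that its
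restriction to the pairs disjoint from $Z$ agrees with that of some
$J\in\Omega_R$. This has probability at least $1-\epsilon$. The second is that
the pairs meeting $Z$ have the values prescribed above. This has positive
probability, because it constrains finitely many nontrivial variables, all
prescribed links are shorter than $R$, and $0<\phi(u)<1$ for $0<|u|<1$. The two
events are independent, and on their intersection the environment equals $J'$
for some $J\in\Omega_R$. This proves the first assertion. The second follows by
applying the ergodic theorem to the translates of this intersection.
\end{proof}

\begin{rmk}
Under zero-temperature Glauber dynamics, with any rule for ties, no agent ever
loses. A site updated by a heat bath at positive temperature takes each value
with probability bounded away from zero, so it trembles with constant $\alpha$.
Theorem \ref{thm:two} thus contains the statement on Glauber dynamics made in
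the introduction.
\end{rmk}

\begin{rmk}
For fixed large $R$, the density $1-\epsilon$ cannot be replaced by $1$. The
environment contains a positive density of copies of the colored square $F$,
built without relays, whose links all join enemies and which have only nearest
neighbor links to the outside. Take such a copy containing no deviating agent.
By the proofs of Lemmas \ref{lem:legal} and \ref{lem:device}, at some time after
the last loss of its members the two color classes are unanimous and opposite.
From then on any flip in it would be a loss, so its agents fixate.
\end{rmk}

\begin{rmk}
The pairs found in theorem \ref{thm:two} are rare, since the device is a very
unlikely local pattern, whereas the disc of theorem \ref{thm:disc} needs no
special structure. We do not know whether a typical pair of adjacent agents is
disruptive. The proofs also leave open the case $q\le1/2$, and the case of
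dimension three or more, where the cutoff in Lemma \ref{lem:neutral} is not
available.
\end{rmk}

\end{document}
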